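# A short termination proof for the splitting bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the splitting bundle method of Fuduli, Gaudioso and Nurminski stops at an approximately stationary point of any locally Lipschitz, weakly semismooth function with a compact initial level set. The proof rests on one optimality condition and a packing argument, and it bounds the number of null steps explicitly. We make explicit three rules that the original proof uses. Two concern bookkeeping. The third is a condition on the line search, which can always be met and without which the theorem is false.

**Keywords:** non-smooth optimization; non-convex optimization; bundle methods; finite termination

**AMS Subject Classifications:** 90C26; 65K05

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, and neither convexity nor differentiability is required.

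Bundle methods descend from the cutting plane method [1,2]. Early non-convex versions are in [3,4], and later ones include [5,6]. Related deterministic methods based on Goldstein's subdifferential [7] are analysed in [8,9].

This note concerns the method of Fuduli, Gaudioso and Nurminski [10], which takes from [11] the idea of splitting the bundle by the sign of the linearization errors. The main result of [10], Theorem 4.12, asserts finite termination at an approximately stationary point when $f$ is weakly semismooth and has a compact initial level set. Its proof follows [11] and takes seven lemmas, one of which is referred to [11]. It uses the dual subproblem, bounds on an auxiliary variable, monotonicity of the optimal values once the proximity parameter has settled, and convergent subsequences.

Our proof needs none of these tools. All the necessary facts about the subproblem come from its optimality condition. After that, we observe that as long as cuts are kept, the pairs (displacement, predicted change) at the null steps that produce them are bounded and uniformly separated, so there are only boundedly many. This holds whatever happens to the proximity parameter and to the concave part of the bundle.

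Several ingredients are borrowed. The estimates of Lemma 4.1 are essentially those of [10], with a shorter derivation. The comparison of two cuts behind (4.4) occurs in [10, Lemma 4.10], where it is applied along a subsequence. Separation of the trial points is the classical mechanism of [1,2], and the use of semismoothness in Lemma 4.2 goes back to Mifflin [3].

One qualification is necessary. Read literally, the line search of [10] may return a useless cut, and the theorem is then false. We prove the theorem with the line search required to satisfy inequality (4.6) of [10], on which the original proof also depends, and we show that this requirement can always be met. Nothing is added to the assumptions on $f$ or on the parameters.

Section 2 recalls the model and Section 3 the algorithm. Section 4 contains the proof, and Section 5 the counterexample to the literal reading. Throughout, $\|\cdot\|$ is the Euclidean norm.

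## 2. The basic model

Let $\partial f(x)$ be the Clarke subdifferential, and let

$$\partial^G_\epsilon f(y)\triangleq\operatorname{conv}\bigcup_{\|x-y\|\le\epsilon}\partial f(x)$$

be the Goldstein $\epsilon$-subdifferential. Since $f$ is locally Lipschitz, its subgradients are bounded on bounded sets.

The method keeps a stability centre $y$ and a finite bundle of elements $(x_i,g_i,\alpha_i)$ with $g_i\in\partial f(x_i)$. Here $\alpha_i$ is the linearization error $f(y)-f(x_i)-g_i^T(y-x_i)$, possibly truncated from below. The indices are divided into a set $I_+$, where $\alpha_i\ge0$, and a set $I_-$, where $\alpha_i<0$. An element $(y,g_y,0)$ with $g_y\in\partial f(y)$ is always indexed in $I_+$.

Each element defines a *cut* $\ell_i(w)\triangleq g_i^Tw-\alpha_i$. Put

$$\Delta_+(w)\triangleq\max_{i\in I_+}\ell_i(w),\qquad \Delta_-(w)\triangleq\max\Big\{0,\max_{i\in I_-}\ell_i(w)\Big\},$$

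with $\Delta_-\equiv0$ if $I_-=\emptyset$. Given $\gamma,u>0$, the displacement $d$ and the predicted change $v$ are

$$d\triangleq\arg\min_w\Big\{\frac{\|w\|^2}{2\gamma}+\Delta_+(w)+u\Delta_-(w)\Big\},\qquad v\triangleq\Delta_+(d).\tag{2.1}$$

## 3. The algorithm

The parameters are $\delta,\epsilon,\eta,\beta,u>0$, $0<m<\rho<1$, $0<r<1$ and $R>1$. The method starts from $y=x_0$ with the single element $(y,g_y,0)$ and repeats the main iteration below. After each change of centre, the errors are recomputed, the indices are split again, and the element of the new centre is added.

**Algorithm 3.1** (Main iteration of [10])

0. If $\|g_y\|\le\delta$, STOP with $g^*:=g_y$. Otherwise let $\bar\gamma$ be the positive root of
$$\|g_y\|^2\bar\gamma^2+2\beta u\bar\gamma=\epsilon^2.\tag{3.1}$$
Put $\gamma_{\min}:=r\bar\gamma$, $\gamma_{\max}:=R\gamma_{\min}$ and $\theta:=r\gamma_{\min}\delta$, and choose $\gamma\in[\gamma_{\min},\gamma_{\max}]$.

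1. Compute $d$ and $v$ from (2.1). If $\|d\|\le\theta$, go to 3. Otherwise, if $v\le-\eta$ or $I_-=\emptyset$, go to 4.

2. Delete one index from $I_-$ and go to 1.

3. Empty $I_-$, and delete from $I_+$ every $i$ with $\|x_i-y\|>\epsilon$. Let $g^*$ be the shortest vector in $\operatorname{conv}\{g_i: i\in I_+\}$. If $\|g^*\|\le\delta$, STOP. Otherwise put $\gamma_{\max}:=\gamma_{\max}-r(\gamma_{\max}-\gamma_{\min})$, choose $\gamma$ in the new interval $[\gamma_{\min},\gamma_{\max}]$, and go to 1.

4. If $f(y+d)\le f(y)+mv$, make $y+d$ the new centre and EXIT from the main iteration.

5. *(Null step.)* Take $g\in\partial f(y+d)$ and put $\alpha:=\max\{-\beta,\,f(y)-f(y+d)+g^Td\}$.

   (a) If $\alpha<0$ and $\|d\|>\epsilon$, add $(y+d,g,\alpha)$ with an index in $I_-$, and put $\gamma:=\gamma-r(\gamma-\gamma_{\min})$.

   (b) Otherwise, if $g^Td\ge\rho v$, add $(y+d,g,\max\{0,\alpha\})$ with an index in $I_+$.

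   (c) Otherwise find $t\in(0,1)$ and $g_t\in\partial f(y+td)$ such that
$$g_t^Td-\max\{0,\alpha_t\}\ge\rho v,\qquad\text{where }\ \alpha_t\triangleq f(y)-f(y+td)+t\,g_t^Td,\tag{3.2}$$
   and add $(y+td,g_t,\max\{0,\alpha_t\})$ with an index in $I_+$.

6. Go to 1.

We adopt three rules that the proofs in [10] use but that its statement of the algorithm leaves out.

* The parameter $\gamma$ stays in $[\gamma_{\min},\gamma_{\max}]$ when step 3 shrinks that interval. This is used in [10, Lemma 4.4].
* Errors recomputed at a new centre are truncated as in step 5, so that $\alpha_i\ge-\beta$ always. This is used in [10, (4.4)].
* Step 5(c) enforces (3.2), whereas the printed step asks only for $g_t^Td\ge\rho v$. Condition (3.2) is inequality (4.6) of [10] for the inserted cut. That inequality is needed there for every cut added to $I_+$, but is verified only for cuts generated at $y+d$.

## 4. Convergence

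The assumptions are those of [10].

**A1** $f$ is weakly semismooth. That is, for all $x$ and $w$ the directional derivative $f'(x;w)$ exists, and $g_k^Tw\to f'(x;w)$ whenever $s_k\downarrow0$ and $g_k\in\partial f(x+s_kw)$.

**A2** The set $\mathcal F_0\triangleq\{x: f(x)\le f(x_0)\}$ is compact.

Let $L>0$ bound the norms of all subgradients at points within distance $R\epsilon$ of $\mathcal F_0$, and put

$$\sigma\triangleq\min\Big\{\eta,\ \frac{r^3\delta^2\epsilon^2}{R(L\epsilon+2\beta u)}\Big\}>0.$$

The next three statements concern one main iteration with centre $y\in\mathcal F_0$.

**Lemma 4.1**

(i) *We always have $\|d\|\le R\epsilon$ and $v\ge-LR\epsilon$. If $\gamma\le\bar\gamma$, then $\|d\|\le\epsilon$.*

(ii) *At step 4 we have $v\le-\sigma$.*

(iii) *If step 3 does not stop, the next two steps are 1 and 4.*

*Proof* The function $\Phi\triangleq\Delta_++u\Delta_-$ is convex, and optimality in (2.1) means that

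$$-d/\gamma\in\partial\Phi(d).\tag{4.1}$$

Hence $\Phi(0)\ge\Phi(d)+\|d\|^2/\gamma$. Since $\Delta_+(0)=0$ and $\Phi(d)\ge v$, this gives

$$v+\|d\|^2/\gamma\le u\Delta_-(0)\le u\beta.\tag{4.2}$$

(i) The cut of the centre gives $v\ge g_y^Td\ge-\|d\|^2/(2\gamma)-\gamma\|g_y\|^2/2$. Substituting in (4.2), we get

$$\|d\|^2\le\|g_y\|^2\gamma^2+2\beta u\gamma.$$

By (3.1), the right-hand side is at most $\epsilon^2$ if $\gamma\le\bar\gamma$. It is always at most $R^2\epsilon^2$, because $\gamma\le R\bar\gamma$. Finally, $v\ge g_y^Td\ge-LR\epsilon$.

(ii) Either $v\le-\eta$, or else $I_-=\emptyset$ and $\|d\|>\theta$. In the second case $\Delta_-(0)=0$, so (4.2) gives

$$-v\ge\frac{\|d\|^2}{\gamma}\ge\frac{\theta^2}{R\gamma_{\min}}=\frac{r^3\delta^2\bar\gamma}{R}.$$

By (3.1) we have $\|g_y\|\bar\gamma\le\epsilon$, and therefore $\epsilon^2\le\bar\gamma(L\epsilon+2\beta u)$. Thus $-v\ge\sigma$.

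(iii) After step 3 we have $I_-=\emptyset$, so (4.1) places $-d/\gamma$ in $\operatorname{conv}\{g_i:i\in I_+\}$. Hence $\|d\|\ge\gamma\|g^*\|>\gamma_{\min}\delta>\theta$, and step 1 leads to step 4. □

**Lemma 4.2** *At step 5(c) there is a non-empty open interval of values of $t$ for which every $g_t\in\partial f(y+td)$ satisfies (3.2). Every cut $\ell$ added at step 5(b) or 5(c) satisfies*

$$\ell(d)\ge\rho v.\tag{4.3}$$

*Proof* Put $\psi(t)\triangleq f(y+td)-f(y)-mtv$. Then $\psi(0)=0$, and $\psi(1)>0$ because the test at step 4 has failed. Also $mv>\rho v$, by Lemma 4.1(ii).

Let $t\in(0,1]$ satisfy $\psi(t)>0$ and $g_t^Td\ge\rho v$. Then

$$g_t^Td-\alpha_t=f(y+td)-f(y)+(1-t)g_t^Td\ge tmv+(1-t)\rho v\ge\rho v,$$

so (3.2) holds. Taking $t=1$ gives (4.3) at step 5(b). At step 5(c), (4.3) is (3.2) itself.

Now let $t^*$ be the largest zero of $\psi$ in $[0,1]$. Then $t^*<1$ and $\psi>0$ on $(t^*,1]$, so $f'(y+t^*d;d)\ge mv>\rho v$. By A1, $g_t^Td>\rho v$ for all $t>t^*$ close enough to $t^*$ and all $g_t\in\partial f(y+td)$. These values of $t$ satisfy (3.2). □

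In particular, step 5(c) can be completed in finitely many trials by scanning the dyadic points of $(0,1)$, whichever subgradients are returned.

Fix a positive integer $K$ with $r+r(R-1)(1-r)^K\le1$. This choice ensures that $K$ applications of the map $s\mapsto s-r(s-\gamma_{\min})$ send $[\gamma_{\min},R\gamma_{\min}]$ into $[\gamma_{\min},\bar\gamma]$. Put

$$N\triangleq\Big(1+\frac{4LR\epsilon}{(1-\rho)\sigma}\Big)^{n+1}.$$

**Theorem 4.3** *Under A1 and A2, a main iteration of Algorithm 3.1 with centre in $\mathcal F_0$ is finite and contains at most $(K+1)(K+N)$ null steps.*

*Proof* Divide the main iteration at the first $K$ executions of step 3, or at all of them if there are fewer. This gives at most $K+1$ phases. We claim that *in each phase, step 5(a) occurs at most $K$ times and no cut added to $I_+$ during the phase is deleted during the phase.*

In a phase containing no step 3, nothing leaves $I_+$, and only step 5(a) changes $\gamma$. After $K$ such changes $\gamma\le\bar\gamma$, so $\|d\|\le\epsilon$ and step 5(a) cannot recur. The only phase that can contain step 3 is the one following its $K$-th execution. There $\gamma\le\gamma_{\max}\le\bar\gamma$, so $\|d\|\le\epsilon$ throughout. Thus step 5(a) never occurs, and all new elements lie within distance $\epsilon$ of $y$ and survive step 3. The claim follows.

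Let $(d_1,v_1),(d_2,v_2),\dots$ be the values of $(d,v)$ at the successive steps 5(b) and 5(c) of one phase, and let $\ell^1,\ell^2,\dots$ be the cuts added. These cuts are $L$-Lipschitz by Lemma 4.1(i). For $j<k$, the cut $\ell^j$ is still present when $v_k$ is computed, so (4.3) gives

$$v_k\ge\ell^j(d_k)\ge\rho v_j-L\|d_k-d_j\|.$$

Subtracting $v_j$ and using $v_j\le-\sigma$, we obtain

$$L\|d_k-d_j\|+|v_k-v_j|\ge(1-\rho)\sigma.\tag{4.4}$$

Give $\mathbb R^{n+1}$ the norm $L\|d\|+|v|$. By Lemma 4.1, the points $(d_k,v_k)$ have norm at most $2LR\epsilon$. By (4.4), the open balls of radius $(1-\rho)\sigma/2$ around them are disjoint. Comparing volumes shows that there are at most $N$ such points. Each phase therefore contains at most $K+N$ null steps.

It follows that steps 4 and 5 occur finitely often. So does step 3, by Lemma 4.1(iii). So does step 2, since it removes an index from the finite set $I_-$, which grows only at step 5. As step 1 always leads to step 2, 3 or 4, the main iteration is finite. □

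**Theorem 4.4** *Under A1 and A2, for any $\epsilon>0$ and $\delta>0$, the method of Section 3 stops after at most $1+(f(x_0)-\min f)/(m\sigma)$ main iterations, each of them finite, at a point $y$ with*

$$\|g^*\|\le\delta,\qquad g^*\in\partial^G_\epsilon f(y).$$

*Proof* By Lemma 4.1(ii), each change of centre lowers $f$ by at least $m\sigma$. By induction all centres lie in $\mathcal F_0$, so every main iteration is finite by Theorem 4.3. The minimum of $f$ exists by A2, and the bound on the number of main iterations follows. At either STOP, $\|g^*\|\le\delta$ and $g^*$ is a convex combination of subgradients taken within distance $\epsilon$ of $y$. □

*Remark 4.5* Like Theorem 4.12 of [10], this result concerns the method without subgradient aggregation. The count treats each line search as one step, and $N$ is exponential in $n$. For a different method, a dimension-independent bound on the number of line searches is given in [8].

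## 5. The line search condition

We show that (3.2) cannot be replaced by the condition $g_t^Td\ge\rho v$ alone. A different termination gap, in the line search of deterministic gradient sampling, is repaired in [9].

Let $n=1$, $x_0=0$ and $\delta<1$, with the other parameters arbitrary. Let $c$ be the value of $\gamma_{\min}$ that corresponds to $|g_y|=1$. By (3.1), $c<\epsilon$. Define $f(x)\triangleq c\,\varphi(x/c)$, where $\varphi$ is continuous, is given by

$$\varphi(s)=\begin{cases}-s,& s\le 1/5,\\ -2,& 2/5\le s\le 3/5,\\ |s-2|-1,& s\ge 4/5,\end{cases}$$

and is affine on the two remaining intervals. This $f$ is piecewise affine and coercive, so A1 and A2 hold.

At $y=0$ we have $g_y=-1$. Choosing $\gamma=c$ gives $d=c>\theta$ and $v=-c$. Since $I_-=\emptyset$, step 4 is entered, and its test fails because $f(c)=f(0)=0$. At step 5 we have $|d|<\epsilon$ and $gd=-c<\rho v$, so case (c) applies.

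The value $t=1/2$ gives $g_t=0$ and satisfies the weaker condition, as do all nearby values of $t$. However, $\alpha_t=2c$, so the new cut is the constant $-2c$, which is less than $v$. Adding it does not change the objective of (2.1) at its minimizer and does not lower it anywhere. Hence $d$ and $v$ are unchanged, and the same null step can be repeated for ever.
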